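\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\pat}{\mathcal{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfell}{\boldsymbol{\ell}}
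\newcommand{\bfPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\title{Infinitesimal shifts, three-digit numbers, and the exact\\ unpivoted Cholesky decomposition of any real symmetric matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Cholesky factorization can be planned from the positions of the nonzeros alone, but for indefinite or singular matrices it is interrupted by zero pivots. Here it is shown that, in exact arithmetic, this difficulty can be removed at the price of a constant factor. We add a formal infinitesimal $\eps$ to the diagonal and keep only the coefficients of $\eps^{-1}$, $1$, and $\eps$ in each entry. For every real symmetric matrix and every ordering, elimination then runs to completion without pivoting and stays inside the sparsity pattern of the positive-definite Cholesky factor. The pivots give the exact rank and inertia. Triangular substitution gives the orthogonal projection onto the null space and the minimum-norm least-squares solution, at a cost independent of the nullity and of the number of zero pivots. A fourth coefficient gives the entries of the pseudoinverse on the pattern, and a fifth permits any number of rank-one updates within the pattern. Pivoting cannot match this sparsity: there are singular $K\times K$ matrices for which our factor has $O(K)$ nonzeros, while Gaussian elimination with any choice of pivots produces $\Omega(K^{3/2})$. A two-coefficient variant yields a hemiplex Cholesky factorization in the sense of Edelman and Holy, and a randomized variant gives ranks and solutions over any sufficiently large field. No claim of floating-point stability is made.
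\end{abstract}

\section{Introduction}

Consider a sparse linear system
\begin{equation}
\bfA\bfx=\bfb
\end{equation}
with $\bfA$ real, symmetric, and $K\times K$. If $\bfA$ is positive-definite, the variables may be eliminated in any order, so the storage and the schedule of operations can be fixed before any value is known. The same structure serves for solving equations, for computing selected entries of the inverse \cite{Takahashi,Erisman}, and for rank-one updates \cite{GGMS,DavisHager}.

For other symmetric matrices a pivot may vanish. The usual remedies are interchanges, $2\times2$ pivots, and delayed pivots \cite{BunchKaufman,DuffReid}, which make the structure depend on the values. There are also methods that control fill by giving up part of the symmetry \cite{IronyToledo,Druinsky}. In exact arithmetic, nested dissection has been extended to arbitrary fields \cite{AlonYuster}. Given a tree decomposition of width $\tau$, general elimination takes $O(\tau^3K)$ operations \cite{Fomin}, diagonalization by congruence takes $O(\tau^2K)$ \cite{FHT}, and an implicit $LDL^T$ factorization takes $O(\tau^{\omega-1}K)$, where $\omega$ is the exponent of the matrix multiplication used \cite{Solomonik}. These algorithms pivot or transform the matrix, and their bounds refer to separator sizes or to treewidth rather than to the Cholesky factor of a given ordering.

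Edelman and Holy \cite{EdelmanHoly} proposed changing the numbers instead of the ordering. Over their non-associative \emph{hemiplex} numbers, every symmetric matrix has an unpivoted Cholesky factor. The difficulty returns when the factor is used: $s$ zero pivots require $s$ additional substitutions and a dense $s\times s$ system. As they point out, a tridiagonal matrix with zero diagonal has $s=K$.

We show that a change of numbers can remove the difficulty altogether, provided arithmetic is exact. Our numbers are Laurent series in a symbol $\eps$, cut down to a few coefficients, which we call \emph{digits}. For any real symmetric $\bfA$ in any order, each of the following costs a constant times as much as the corresponding positive-definite computation.
\begin{itemize}
\item With two digits: rank, inertia, determinant, and the solution of consistent systems (Theorem~\ref{thm:two}).
\item With three digits: also $\bfPi\bfb$ and $\bfA^+\bfb$, where $\bfPi$ is the orthogonal projector onto the null space and $\bfA^+$ is the Moore--Penrose pseudoinverse (Theorems~\ref{thm:factor} and~\ref{thm:solve}).
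\item With four digits: the entries of $\bfPi$ and $\bfA^+$ on the Cholesky pattern (Theorem~\ref{thm:selinv}).
\item With five digits: an unlimited sequence of rank-one updates within the pattern, including updates that change the rank or inertia (Theorem~\ref{thm:update}).
\end{itemize}
Section~\ref{sec:compare} shows that on some singular matrices every pivoting strategy gives polynomially more fill.

The ingredients have precedents. Replacing a zero pivot by $\eps$ is Routh's device \cite[Ch.~XV]{Gantmacher}, and a small numerical shift is a standard way to obtain approximate answers without pivoting \cite{Saunders}. The exact diffuse Kalman filter \cite{AnsleyKohn,Koopman} carries two terms of an expansion of a covariance matrix, and one case of our two-digit variant is its update formula. Loss of precision in truncated series arithmetic is studied in \cite{CRV}. The point added here is that, for symmetric matrices, a fixed number of digits gives exact answers however many pivots vanish. The proof is a backward error analysis in the manner of Wilkinson, carried out in powers of $\eps$.

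\section{The $LDL^T$ factorization and the Cholesky pattern}
\label{sec:ldl}

Let $\bfM$ be a symmetric $K\times K$ matrix over a field, and write $\bfM_j$ for its leading $j\times j$ block. If every $\bfM_j$ is invertible, the recurrence
\begin{equation}
\label{eq:exact}
C_{ij}=M_{ij}-\sum_{k<j}\frac{C_{ik}C_{jk}}{C_{kk}},\qquad i\ge j,
\end{equation}
defines a lower triangular matrix $\bfC$. We call its columns $\bfc_j$ the \emph{pivot columns} and $d_j=C_{jj}$ the \emph{pivots}. Put $\bfD=\diag(d_j)$ and $\bfL=\bfC\bfD^{-1}$, with columns $\bfell_j=\bfc_j/d_j$. Then
\begin{equation}
\bfM=\bfC\bfD^{-1}\bfC^T=\bfL\bfD\bfL^T,\qquad d_j=\frac{\det\bfM_j}{\det\bfM_{j-1}}.
\end{equation}
After $j$ steps there remains $\sum_{k>j}\bfc_k\bfc_k^T/d_k$, whose trailing block is the Schur complement
\begin{equation}
\label{eq:schur}
\bfM_{>j,>j}-\bfM_{>j,\le j}\,\bfM_j^{-1}\,\bfM_{\le j,>j}.
\end{equation}
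Similarly, the steps $\mb f\leftarrow\mb f-f_k\bfell_k$ for $k=1,\dots,j$ clear the first $j$ entries of a vector $\mb f$ and leave the \emph{remainder}
\begin{equation}
\label{eq:remainder}
\mb f_{>j}-\bfM_{>j,\le j}\,\bfM_j^{-1}\,\mb f_{\le j},
\end{equation}
whose first entry is $(\bfL^{-1}\mb f)_{j+1}$.

The \emph{Cholesky pattern} $\pat$ of $\bfA$ is the smallest set of positions $(i,j)$, $i\ge j$, that contains the diagonal and the lower-triangular nonzeros of $\bfA$ and satisfies
\begin{equation}
\label{eq:closure}
(i,k),(j,k)\in\pat,\quad i\ge j>k\qquad\Longrightarrow\qquad(i,j)\in\pat.
\end{equation}
Any larger set with this property may be used instead. If $n_j$ is the number of positions in column $j$, the positive-definite algorithm has storage and work proportional to
\begin{equation}
N=\sum_j n_j\qquad\text{and}\qquad F=\sum_j n_j^2,
\end{equation}
respectively. The \emph{parent} of $j$ is the least $i>j$ with $(i,j)\in\pat$, if there is one. We take $\pat$ as given, and count arithmetic operations and sign tests on real numbers. Bit complexity is treated in Appendix~\ref{sec:fields}.

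\section{Numbers with an infinitesimal}
\label{sec:numbers}

A hemiplex number is $a+m\mu+n\nu$ with $a,m,n$ real, where $\mu^2=\nu^2=0$ and $\mu\nu=\nu\mu=-\frac12$. Conjugation changes the signs of $\mu$ and $\nu$, and the number is \emph{pure-hemi} if $a=0$ \cite{EdelmanHoly}. These rules are obtained by setting
\begin{equation}
\mu=\eps^{1/2},\qquad \nu=-\tfrac12\eps^{-1/2},
\end{equation}
multiplying in the ordinary way, and then discarding the terms in $\eps$ and $\eps^{-1}$. If $\eps$ is thought of as small, the second of these terms is large. This suggests keeping it.

We therefore work in the field of formal Laurent series $a=\sum_{m\ge m_0}a_m\eps^m$. The \emph{order} $\ord a$ is the least $m$ with $a_m\ne0$, and that $a_m$ is the \emph{leading coefficient}. We write $\Ord(\eps^m)$ for any scalar, vector, or matrix whose entries are zero or have order at least $m$; the plain $O(\cdot)$ is reserved for costs. A sum of any finite number of terms $\Ord(\eps^m)$ is again $\Ord(\eps^m)$, so errors do not grow by addition.

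Let $\lfloor a\rfloor_r$ denote $a$ with all terms of exponent $r$ or more deleted. If $a=\Ord(\eps^{-1})$, then $\lfloor a\rfloor_r$ has $r+1$ digits. In particular
\begin{equation}
\lfloor a\rfloor_2=a_{-1}\eps^{-1}+a_0+a_1\eps .
\end{equation}
Our task is to show that elimination never produces a pole of higher order. The next two lemmas hold over any field of coefficients.

\begin{lemma}
\label{lem:pole}
Let $\bfM=\Ord(\eps^0)$ be a square matrix whose constant term has nullity $z$, and suppose $\ord\det\bfM=z$. Then $\bfM^{-1}=\Ord(\eps^{-1})$. If $\bfE=\Ord(\eps^2)$, then $\det(\bfM+\bfE)$ has the same order and leading coefficient as $\det\bfM$.
\end{lemma}
\begin{proof}
Choose a constant invertible $\mb T$ whose last $z$ columns span the null space of the constant term. Then $\bfM\mb T=\bfM'\diag(\bfI,\eps\bfI_z)$ with $\bfM'=\Ord(\eps^0)$ and $\ord\det\bfM'=0$. By Cramer's rule $\bfM'^{-1}=\Ord(\eps^0)$, which gives the first claim. For the second, write $\det(\bfM+\bfE)=\det\bfM\,\det(\bfI+\bfM^{-1}\bfE)$ and note that $\bfM^{-1}\bfE=\Ord(\eps)$.
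\end{proof}

From now on $z_j$ denotes the nullity of $\bfA_j$, with $z_0=0$. We call a symmetric matrix $\bfM=\bfA+\Ord(\eps)$ a \emph{simple perturbation} of $\bfA$ if $\ord\det\bfM_j=z_j$ for every $j$.

\begin{lemma}
\label{lem:bounds}
Let $\bfM$ be a simple perturbation of $\bfA$. Then
\begin{enumerate}
\item[(i)] every $\bfM_j^{-1}$, every Schur complement, and every $\bfc_j$ is $\Ord(\eps^{-1})$, and so is every remainder of a vector $\mb f=\Ord(\eps^0)$;
\item[(ii)] $\ord d_j=z_j-z_{j-1}\in\{-1,0,1\}$;
\item[(iii)] $\bfc_j=\Ord(\eps^0)$ if $\ord d_j\ge0$, and $\bfell_j=\Ord(\eps^{-1})$ in all cases.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:pole} and Eqs.~\eqref{eq:schur} and~\eqref{eq:remainder}. For (ii), the equality holds by definition, $d_j$ is an entry of $\bfc_j$, and $1/d_j$ is an entry of $\bfM_j^{-1}$. For (iii), $\bfc_j\bfc_j^T/d_j$ is a difference of consecutive Schur complements. Its diagonal entries give $2\ord C_{ij}\ge\ord d_j-1$, so $\ord C_{ij}\ge0$ when $\ord d_j\ge0$. The bound on $\bfell_j$ follows in each of the three cases of (ii).
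\end{proof}

For real $\bfA$, let $\delta_j$ be the product of the nonzero eigenvalues of $\bfA_j$, an empty product being $1$.

\begin{lemma}
\label{lem:shift}
If $\bfA$ is real and symmetric, every symmetric $\bfM=\bfA+\eps\bfI+\Ord(\eps^2)$ is a simple perturbation of $\bfA$, and $\det\bfM_j$ has leading coefficient $\delta_j$.
\end{lemma}
\begin{proof}
Since $\bfA_j$ is diagonalizable, exactly $z_j$ of its eigenvalues $\lambda_i$ vanish. Hence
$\det(\bfA_j+\eps\bfI)=\prod_i(\lambda_i+\eps)=\delta_j\eps^{z_j}+\Ord(\eps^{z_j+1})$.
Now apply Lemma~\ref{lem:pole}.
\end{proof}

Thus any symmetric error of order $\eps^2$ is harmless, regardless of how it arose.

\section{Example factorizations}
\label{sec:examples}

Apply Eq.~\eqref{eq:exact} to $\bfA+\eps\bfI$, keeping three digits of each entry. For the semidefinite matrix
\begin{equation}
\bfA=\begin{bmatrix}1&1\\1&1\end{bmatrix}\qquad\text{we obtain}\qquad
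\bfC=\begin{bmatrix}1+\eps&0\\1&2\eps\end{bmatrix}.
\end{equation}
The orders of the pivots add up to the nullity, $1$. Their leading coefficients multiply to the nonzero eigenvalue, $2$.

For the tridiagonal matrix with zeros on the diagonal and ones beside it, $\bfC$ is bidiagonal, with
\begin{equation}
C_{j+1,j}=1,\qquad d_{2m-1}=m\eps,\qquad d_{2m}=-\frac1{m\eps}+\eps .
\end{equation}
A null vector of the leading block appears at each odd step and disappears at the next. For $K=3$ and $\bfb=(1,0,0)^T$, three-digit forward- and backward-substitution give
\begin{equation}
\bfy=\begin{bmatrix}1\\-\eps^{-1}\\-1\end{bmatrix},\qquad
\bfx=\frac1\eps\begin{bmatrix}1/2\\0\\-1/2\end{bmatrix}+\begin{bmatrix}0\\1/2\\0\end{bmatrix}.
\end{equation}
This system is inconsistent. The coefficient of $\eps^{-1}$ in $\bfx$ is $\bfPi\bfb$, and the constant term is a least-squares solution.

\section{A Cholesky factorization with a fixed number of digits}

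\subsection{Calculating the factorization}

Fix $r\ge2$; the three-digit factorization is the case $r=2$. For $j=1,\dots,K$ define
\begin{equation}
\label{eq:factor}
C_{ij}=\Bigl\lfloor(\bfA+\eps\bfI)_{ij}-\sum_{k<j}\frac{C_{ik}C_{jk}}{C_{kk}}\Bigr\rfloor_r,\qquad i\ge j.
\end{equation}
Stored entries are treated as exact Laurent polynomials, and each quotient is expanded as far as the truncation requires. We define $\bfD$ and $\bfL=\bfC\bfD^{-1}$ from $\bfC$ as before, with no further truncation.

\begin{theorem}
\label{thm:factor}
For every real symmetric $\bfA$, the recurrence \eqref{eq:factor} never divides by zero. The matrix $\bfC$ is supported on $\pat$, its entries have $r+1$ digits, and
\begin{equation}
\label{eq:backward}
\bfC\bfD^{-1}\bfC^T=\bfA+\eps\bfI+\Ord(\eps^r).
\end{equation}
For fixed $r$ it is computed in $O(F)$ operations and $O(N)$ storage. Moreover, for every $j$:
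\begin{enumerate}
\item[(i)] the nullity of $\bfA_j$ is $\ord d_1+\dots+\ord d_j$;
\item[(ii)] $\delta_j$ is the product of the leading coefficients of $d_1,\dots,d_j$;
\item[(iii)] the number of negative eigenvalues of $\bfA_j$ is the number of these leading coefficients that are negative.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $d_1,\dots,d_{j-1}$ are nonzero, so that the first $j$ columns are defined. For $k\le j$ and $i\ge k$, let $E_{ik}=E_{ki}$ be the change made by the truncation that defines $C_{ik}$, and let the other entries of $\bfE$ be zero. Then $\bfE=\Ord(\eps^r)$, and the first $j$ columns of $\bfC$ satisfy Eq.~\eqref{eq:exact} exactly for $\bfM=\bfA+\eps\bfI+\bfE$. By Lemma~\ref{lem:shift} this $\bfM$ is a simple perturbation. By Lemma~\ref{lem:bounds}, $d_j\ne0$ and $\bfc_j=\Ord(\eps^{-1})$. Induction on $j$ proves existence, the digit count, and Eq.~\eqref{eq:backward}. The statement about support follows by induction from Eq.~\eqref{eq:closure}.

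Since $\det\bfM_j=d_1\cdots d_j$, Lemma~\ref{lem:shift} gives (i) and (ii). By Cauchy's interlacing theorem, the number of negative eigenvalues increases by $0$ or $1$ from $\bfA_{j-1}$ to $\bfA_j$. It increases exactly when $\delta_j/\delta_{j-1}<0$, which proves (iii).

Both $\bfC$ and $\bfL$ are $\Ord(\eps^{-1})$. Hence each term $\lfloor C_{ik}L_{jk}\rfloor_r$ needs a bounded number of coefficients, and there are $O(F)$ terms.
\end{proof}

The constant is small. For $r=2$, Lemma~\ref{lem:bounds} shows that a term $\lfloor C_{ik}L_{jk}\rfloor_2$ takes at most six, three, or four real multiplications when $\ord d_k$ is $-1$, $0$, or $1$, respectively.

Truncation is linear, so the sums in Eq.~\eqref{eq:factor} may be regrouped in any way without changing $\bfC$. Also, a truncated block product $\bfC_{I,S}\bfL_{J,S}^T$ consists of a bounded number of real matrix products. Left-looking, supernodal, multifrontal, and recursive schedules therefore all carry over with constant overhead, including those that use fast matrix multiplication for the block products.

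\subsection{Forward- and backward-substitution}

For a right-hand side $\bfb$ that does not involve $\eps$, compute
\begin{equation}
\label{eq:sweeps}
\begin{aligned}
y_j&=\Bigl\lfloor b_j-\sum_{k<j}L_{jk}y_k\Bigr\rfloor_2, && j=1,\dots,K;\\
x_j&=\Bigl\lfloor \frac{y_j}{d_j}-\sum_{i>j}L_{ij}x_i\Bigr\rfloor_2, && j=K,\dots,1.
\end{aligned}
\end{equation}
Write $\bfx^{[m]}$ for the coefficient of $\eps^m$ in $\bfx$.

\begin{theorem}
\label{thm:solve}
Let $\bfC$ be supported on $\pat$ with a bounded number of digits per entry, and let $\bfM=\bfC\bfD^{-1}\bfC^T$ be a simple perturbation of $\bfA$. Then $\bfx$ and $\bfy$ have three digits per entry and are computed in $O(N)$ operations.
\begin{enumerate}
\item[(i)] The vector $\bfb$ lies in the range of $\bfA$ if and only if $\bfx^{[-1]}=0$, and in that case $\bfA\bfx^{[0]}=\bfb$.
\item[(ii)] If $\bfA$ is real and $\bfM=\bfA+\eps\bfI+\Ord(\eps^2)$, then for every $\bfb$
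\begin{equation}
\bfx^{[-1]}=\bfPi\bfb,\qquad \bfA^+\bfb=\bfx^{[0]}-\bfPi\bfx^{[0]}.
\end{equation}
Thus one application of Eqs.~\eqref{eq:sweeps} gives $\bfPi\bfb$, and a second gives $\bfA^+\bfb$.
\end{enumerate}
\end{theorem}
\begin{proof}
Eqs.~\eqref{eq:sweeps} say that $\bfL\bfy=\bfb+\mb f$ and $\bfL^T\bfx=\bfD^{-1}\bfy+\mb g$, where $\mb f$ and $\mb g$ are $\Ord(\eps^2)$. Since $\bfC=\Ord(\eps^{-1})$,
\begin{equation}
\label{eq:residual}
\bfM\bfx=\bfb+\mb f+\bfC\mb g=\bfb+\Ord(\eps).
\end{equation}
By Lemma~\ref{lem:bounds}(i), both $\bfy=\bfL^{-1}(\bfb+\mb f)$ and $\bfx$ are $\Ord(\eps^{-1})$. This gives the digit count and the cost.

If $\bfx^{[-1]}=0$, the constant term of Eq.~\eqref{eq:residual} is $\bfA\bfx^{[0]}=\bfb$. Conversely, if $\bfb=\bfA\mb u$ for a constant vector $\mb u$, then $\bfM(\bfx-\mb u)=\Ord(\eps)$, and so $\bfx-\mb u=\Ord(\eps^0)$. This proves (i).

Under the hypothesis of (ii), the coefficients of $\eps^{-1}$ and $\eps^0$ in Eq.~\eqref{eq:residual} are
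\begin{equation}
\bfA\bfx^{[-1]}=0,\qquad \bfx^{[-1]}+\bfA\bfx^{[0]}=\bfb .
\end{equation}
This is the orthogonal decomposition of $\bfb$ along the null space and the range. Hence $\bfx^{[-1]}=\bfPi\bfb$ and $\bfA^+\bfb=\bfA^+\bfA\bfx^{[0]}=(\bfI-\bfPi)\bfx^{[0]}$.
\end{proof}

\begin{corollary}
Let $\bfB$ be a real matrix of any shape and rank, and let $N$ and $F$ refer to any symmetric ordering of
$\bfA=\left[\begin{smallmatrix}0&\bfB\\\bfB^T&0\end{smallmatrix}\right]$.
The rank of $\bfB$ can be found in $O(F)$ operations, after which each minimum-norm least-squares solution $\bfB^+\bfb$ takes $O(N)$.
\end{corollary}
\begin{proof}
The rank of $\bfA$ is twice that of $\bfB$, and $\bfB^+$ is the lower left block of $\bfA^+$.
\end{proof}

\subsection{Entries of the pseudoinverse}

We next truncate the recurrence of Takahashi, Fagan, and Chen \cite{Takahashi,Erisman}. Factor $\bfA$ with $r=3$. For $j=K,\dots,1$ and $i>j$, set
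\begin{equation}
\label{eq:selinv}
u_i=-\sum_{k>j}Z_{ik}L_{kj},\qquad
Z_{ij}=Z_{ji}=\lfloor u_i\rfloor_3,\qquad
Z_{jj}=\Bigl\lfloor\frac1{d_j}-\sum_{k>j}L_{kj}u_k\Bigr\rfloor_3 .
\end{equation}
By Eq.~\eqref{eq:closure}, the entries of $\mb Z$ on $\pat$ can be computed without reference to the others.

\begin{theorem}
\label{thm:selinv}
For every real symmetric $\bfA$, we have $\mb Z=\eps^{-1}\bfPi+\bfA^++\Ord(\eps)$. Hence all entries of $\bfPi$ and $\bfA^+$ on $\pat$ are obtained in $O(F)$ operations, with four digits per stored entry.
\end{theorem}
\begin{proof}
Let $\bfM=\bfC\bfD^{-1}\bfC^T$, and let $\mb Z^{(j)}$ be the trailing block of $\mb Z$ on the indices $j,\dots,K$. Let $\mb R_j$ be the identity of order $K-j$ with the row $-(L_{j+1,j},\dots,L_{Kj})$ placed on top. Eqs.~\eqref{eq:selinv} read
\[
\mb Z^{(j)}=\mb R_j\mb Z^{(j+1)}\mb R_j^T+\diag(1/d_j,0,\dots,0)+\boldsymbol\Delta_j,\qquad\boldsymbol\Delta_j=\Ord(\eps^3).
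\]
Without the terms $\boldsymbol\Delta_j$ this recurrence produces $\bfL^{-T}\bfD^{-1}\bfL^{-1}=\bfM^{-1}$. Therefore
\[
\mb Z-\bfM^{-1}=\sum_j\mb T_j\boldsymbol\Delta_j\mb T_j^T,\qquad \mb T_j=\mb R_1\cdots\mb R_{j-1}.
\]
The matrix $\mb T_j$ extends a vector on the indices $j,\dots,K$ to the vector $\bfx$ for which the first $j-1$ entries of $\bfL^T\bfx$ vanish. Equivalently, the first $j-1$ entries of $\bfM\bfx$ vanish. So
\[
\mb T_j=\begin{bmatrix}-\bfM_{j-1}^{-1}\bfM_{<j,\ge j}\\ \bfI\end{bmatrix}=\Ord(\eps^{-1}),
\]
and $\mb Z=\bfM^{-1}+\Ord(\eps)$. Finally $\bfM=\bfA+\eps\bfI+\bfE$ with $\bfE=\Ord(\eps^3)$, so that
\[
\bfM^{-1}-(\bfA+\eps\bfI)^{-1}=-\bfM^{-1}\bfE(\bfA+\eps\bfI)^{-1}=\Ord(\eps).
\]
The spectral theorem gives $(\bfA+\eps\bfI)^{-1}=\eps^{-1}\bfPi+\bfA^++\Ord(\eps)$. In particular $\mb Z=\Ord(\eps^{-1})$, so each of the $O(F)$ terms has bounded cost.
\end{proof}

\subsection{Updating the factorization}

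Call $\bfC$ a \emph{five-digit factor} of $\bfA$ if it is supported on $\pat$, has nonzero diagonal, involves only the powers $\eps^{-1},\dots,\eps^3$, and satisfies
\[
\bfC\bfD^{-1}\bfC^T=\bfA+\eps\bfI+\Ord(\eps^2).
\]
The three-digit factor is an example. Conclusions (i)--(iii) of Theorem~\ref{thm:factor}, and all of Theorem~\ref{thm:solve}, hold for any five-digit factor, because their proofs use only these properties.

To pass to $\bfA'=\bfA+\sigma\bfv\bfv^T$ we truncate the classical update \cite{GGMS,DavisHager}. For $j=1,\dots,K$, form
\begin{equation}
\label{eq:update}
\tilde\bfc=\bfc_j+\sigma v_j\bfv,\qquad
\tilde d=d_j+\sigma v_j^2,\qquad
\tilde\bfv=\bfv-v_j\bfell_j,\qquad
\tilde\sigma=\sigma d_j/\tilde d,
\end{equation}
and then set $\bfc_j'=\lfloor\tilde\bfc\rfloor_4$, $\bfv\leftarrow\lfloor\tilde\bfv\rfloor_4$, and $\sigma\leftarrow\lfloor\tilde\sigma\rfloor_4$. A step with $v_j=0$ changes nothing and is skipped.

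\begin{theorem}
\label{thm:update}
Let $\bfC$ be a five-digit factor of a real symmetric $\bfA$. Let $\sigma\ne0$ be real, and let $\bfv$ be a real vector supported in column $j_0$ of $\pat$. Then $\bfC'$ is a five-digit factor of $\bfA'$. It is computed in $O(\sum_j n_j)$ operations, where the sum runs over $j_0$ and its ancestors. The update may therefore be repeated indefinitely.
\end{theorem}
\begin{proof}
Let $z_j'$ be the nullity of $\bfA'_j$. Since $\bfA'_j-\bfA_j$ has rank at most one, $|z_j-z'_j|\le1$. We show by induction that, before step $j$, the vector $\bfv$ vanishes in its first $j-1$ entries, $\ord\sigma=z_{j-1}-z'_{j-1}$, and
\begin{equation}
\label{eq:invariant}
\sum_{k<j}\frac{\bfc'_k\bfc_k'^T}{d'_k}+\sigma\bfv\bfv^T+\sum_{k\ge j}\frac{\bfc_k\bfc_k^T}{d_k}=\bfA'+\eps\bfI+\Ord(\eps^2).
\end{equation}
These statements hold for $j=1$.

By Lemma~\ref{lem:shift}, the matrix in Eq.~\eqref{eq:invariant} is a simple perturbation of $\bfA'$. Its $j$th pivot column is $\tilde\bfc$. By Lemma~\ref{lem:bounds}, $\ord\tilde d=z'_j-z'_{j-1}\in\{-1,0,1\}$, and both $\tilde\bfc$ and $\tilde\bfell=\tilde\bfc/\tilde d$ are $\Ord(\eps^{-1})$. It follows that $\ord\tilde\sigma=z_j-z'_j\in\{-1,0,1\}$. Truncation changes neither of these orders.

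The truncation of $\bfv$ at an earlier step $k$ affected only entries beyond $k$, so it can be charged to the original vector. Thus $\tilde\bfv$ is a remainder, with respect to the old factor, of the original vector plus $\Ord(\eps^4)$. Lemma~\ref{lem:bounds}(i) gives $\tilde\bfv=\Ord(\eps^{-1})$.

Substituting $\bfv=\tilde\bfv+v_j\bfell_j$ and $\tilde\bfc=\tilde d\,\bfell_j+\sigma v_j\tilde\bfv$ verifies the identity
\[
\frac{\bfc_j\bfc_j^T}{d_j}+\sigma\bfv\bfv^T=\frac{\tilde\bfc\tilde\bfc^T}{\tilde d}+\tilde\sigma\tilde\bfv\tilde\bfv^T .
\]
The last term is a product of three factors $\Ord(\eps^{-1})$, so truncating them changes it by $\Ord(\eps^2)$. For the other term, write $\bfc_j'=\tilde\bfc+\mb g$ with $\mb g=\Ord(\eps^4)$, and put $\mb q=\mb g-g_j\tilde\bfell=\Ord(\eps^3)$. Then $\bfc'_j=d'_j\tilde\bfell+\mb q$, and
\[
\frac{\bfc'_j\bfc_j'^T}{d'_j}-\frac{\tilde\bfc\tilde\bfc^T}{\tilde d}
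=g_j\tilde\bfell\tilde\bfell^T+\tilde\bfell\mb q^T+\mb q\tilde\bfell^T+\frac{\mb q\mb q^T}{d_j'}=\Ord(\eps^2).
\]
This completes the induction. At the end $\bfv=0$, and Eq.~\eqref{eq:invariant} is the required identity.

If $\bfv$ is supported in column $j$ of $\pat$ before step $j$, then so is $\bfc'_j$. By Eq.~\eqref{eq:closure}, the new $\bfv$ is supported in the column of the parent of $j$, or is zero if there is no parent. So only $j_0$ and its ancestors are visited, at a cost $O(n_j)$ each.
\end{proof}

A graph of treewidth $\tau\ge1$ has a tree decomposition of width $O(\tau)$ and depth $O(\log K)$ \cite{Bodlaender}. Eliminating it from the leaves upward gives $n_j=O(\tau)$, with $O(\tau\log K)$ ancestors per index. Changing one symmetric pair of entries takes at most two rank-one updates. With this ordering, exact rank and inertia can therefore be maintained deterministically in $O(\tau^2\log K)$ operations per change of an entry in the pattern.

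\subsection{Two digits and a hemiplex factor}

If the pseudoinverse is not wanted, the shift can be applied only where it is needed. Define
\begin{equation}
\label{eq:two}
C_{ij}=\Bigl\lfloor A_{ij}-\sum_{k<j}\frac{C_{ik}C_{jk}}{C_{kk}}\Bigr\rfloor_1,\qquad\text{and replace $C_{jj}$ by $\eps$ if it is zero.}
\end{equation}
When no pivot vanishes this is the ordinary $LDL^T$ factorization. In general the truncation errors are now as large as the shift, so Lemma~\ref{lem:shift} does not apply and a separate argument is needed.

\begin{theorem}
\label{thm:two}
For every real symmetric $\bfA$, Eq.~\eqref{eq:two} produces in $O(F)$ operations a matrix $\bfC$ supported on $\pat$, with at most two digits per entry, such that $\bfC\bfD^{-1}\bfC^T$ is a simple perturbation of $\bfA$. Conclusions (i) and (iii) of Theorem~\ref{thm:factor} and conclusion (i) of Theorem~\ref{thm:solve} hold, and $\det\bfA$ is the constant term of $d_1\cdots d_K$. The computation also yields a lower triangular pure-hemi matrix $\bfH$, supported on $\pat$, with $\bfA=\bfH\bfH^*$.
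\end{theorem}
\begin{proof}
By construction $\bfC\bfD^{-1}\bfC^T=\bfA+\Ord(\eps)$, which gives the claim about the determinant. We show by induction that before step $j$
\[
\Bigl\lfloor\bfA-\sum_{k<j}\bfc_k\bfc_k^T/d_k\Bigr\rfloor_1=\mb S-\eps^{-1}\mb W,
\]
where $\mb S$ and $\mb W$ are real, both vanish in their first $j-1$ rows and columns, and $\mb W$ is positive-semidefinite. Let $\mb s$ and $\mb w$ be their $j$th columns, and let $\mb e_j$ be the $j$th unit vector. If $w_j=0$, then $\mb w=0$. Expanding $\bfc_j\bfc_j^T/d_j$ shows that step $j$ subtracts $\frac12(\mb m\mb n^T+\mb n\mb m^T)$ from $\mb S$ and changes $\mb W$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clllll}
 & condition & $d_j$ & $\mb m$ & $\mb n$ & new $\mb W$\\ \hline
(a) & $w_j=0$, $s_j\ne0$ & $s_j$ & $\mb s/s_j$ & $\mb s$ & $\mb W$\\
(b) & $w_j=0$, $s_j=0$ & $\eps$ & $\mb e_j$ & $2\mb s$ & $\mb W+\mb s\mb s^T$\\
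(c) & $w_j>0$ & $s_j-w_j/\eps$ & $\mb w/w_j$ & $2\mb s-s_j\mb m$ & $\mb W-\mb w\mb w^T/w_j$
\end{tabular}
\end{center}
In each case the $j$th rows and columns are cleared and $\mb W$ remains semidefinite. This proves the induction, the digit count, and the cost. Take $\mb m\mu+\mb n\nu$ as the $j$th column of $\bfH$. Its product with its adjoint is $\frac12(\mb m\mb n^T+\mb n\mb m^T)$, and these products add up to $\bfA$.

It remains to identify the inertia of $\bfA_j$. We claim that after step $j$ the matrix $\bfA$ is congruent to
\[
\boldsymbol\Lambda\oplus\begin{bmatrix}0&\mb G^T\\ \mb G&\mb S\end{bmatrix},\qquad \mb G\mb G^T=\mb W,
\]
where $\boldsymbol\Lambda$ is nonsingular and $\mb S$ and $\mb W$ are restricted to the indices beyond $j$. We claim also that the change of basis preserves the span of the first $j$ basis vectors, so that $\bfA_j$ is congruent to $\boldsymbol\Lambda\oplus0$. Assume these claims after step $j-1$.

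In cases (a) and (b), row $j$ of $\mb G$ is zero. In case (a), eliminating index $j$ appends $s_j$ to $\boldsymbol\Lambda$ and leaves the zero block and $\mb G$ unchanged. In case (b), index $j$ joins the zero block and $\mb G$ gains the column $\mb s$. In case (c), make an orthogonal change of basis in the zero block so that row $j$ of $\mb G$ becomes $(\rho,0,\dots,0)$, with $\rho^2=w_j$. The first column of $\mb G$ is then $\mb w/\rho=\rho\,\mb m$. Eliminate the first variable of the zero block together with index $j$, using the pivot
$\left[\begin{smallmatrix}0&\rho\\ \rho&s_j\end{smallmatrix}\right]$.
This subtracts $\mb m\mb s^T+\mb s\mb m^T-s_j\mb m\mb m^T$ from $\mb S$ and deletes the first column of $\mb G$. The other variables of the zero block are not coupled to the pivot and are unaffected. All three cases agree with the table.

Hence the nullity changes by $0$, $1$, and $-1$ in the three cases, which is $\ord d_j$. This proves that the perturbation is simple. The $2\times2$ pivot has one eigenvalue of each sign, so a negative eigenvalue is gained exactly when the leading coefficient of $d_j$ is negative.
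\end{proof}

Up to scaling, the columns in cases (a) and (b) are those used in \cite{EdelmanHoly}. Case (c), which is the diffuse update of \cite{AnsleyKohn,Koopman}, has no counterpart there. It is triggered by $\mb W$, which records the terms in $\nu^2$ that hemiplex multiplication discards.

\section{Comparison with other approaches}
\label{sec:compare}

\subsection{Pivoting}

By a \emph{complete elimination} we mean the process of repeatedly choosing any nonzero entry of the current Schur complement as pivot, until none remains. Up to scaling, its pivot columns are the columns of the lower factor in an $LU$ factorization with row and column interchanges. A nonsingular $2\times2$ pivot amounts to two such steps, with pivot columns in the span of two columns of the lower factor. A lower bound for complete eliminations therefore applies, within a factor of two, to factorizations of Bunch--Kaufman type.

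Sparse graphs with quadratic fill under every symmetric ordering are known \cite{LRT}. We prove a version for arbitrary pivots, and then amplify it by repeating rows.

\begin{theorem}
\label{thm:separation}
For every $n$ divisible by $8$ and every integer $t\ge1$, there is a symmetric integer matrix of order $K=(t+1)n$ with $N=O(tn+n^2)$ and $F=O(tn+n^3)$ for which the pivot columns of every complete elimination contain more than $tn^2/64$ nonzeros.
\end{theorem}

For $t=n$ our factor has $O(K)$ nonzeros, against $\Omega(K^{3/2})$. For $t=n^2$ our factorization takes $O(K)$ operations, while a pivoted factor has $\Omega(K^{4/3})$ nonzeros.

\begin{proof}
Take the union of the patterns of $90$ independent random $n\times n$ permutation matrices. A given block with $n/8$ rows and $n/8$ columns is empty with probability at most $(7/8)^{90n/8}<4^{-n}$. There are at most $4^n$ such blocks, so some pattern has no empty one. Let $\bfB$ have this pattern, with integer entries chosen so that a minor vanishes only if it vanishes identically on the pattern. In particular $\bfB$ is nonsingular. Let $\mb G$ consist of $t$ copies of $\bfB$ stacked vertically, and put
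\[
\bfA=\begin{bmatrix}0&\mb G\\ \mb G^T&0\end{bmatrix}.
\]
Then $n_j\le91$ for the first $tn$ columns and $n_j\le n$ for the rest, which gives the bounds on $N$ and $F$.

Up to a column permutation $\bfA$ is $\mb G\oplus\mb G^T$, so a complete elimination of $\bfA$ contains one of $\mb G$. In $\mb G$, the $t$ copies of a row stay equal until one of them is a pivot row, after which the others vanish. We thus obtain a complete elimination of $\bfB$, with each nonzero of a pivot column repeated $t$ times. It suffices to find more than $n^2/64$ nonzeros in the pivot columns for $\bfB$. Entries of Schur complements are ratios of minors, so for this purpose we may take the nonzeros of $\bfB$ to be algebraically independent over $\mathbb Q$.

For a set $Y$ of columns, let $\Gamma(Y)$ be the set of rows having a nonzero in $Y$. By the choice of pattern,
\begin{equation}
\label{eq:expand}
|Y|\ge n/8\quad\Longrightarrow\quad|\Gamma(Y)|>7n/8 .
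\end{equation}
Furthermore, if a real vector $\mb u\ne0$ has support $Y$, then
\begin{equation}
\label{eq:generic}
h:=\#\{i\in\Gamma(Y):(\bfB\mb u)_i=0\}<|Y| .
\end{equation}
To see this, scale $\mb u$ so that one entry is $1$. Each of the $h$ equations expresses one nonzero of $\bfB$ rationally in terms of $\mb u$ and the other nonzeros in its row. If $\bfB$ has $e$ nonzeros, they all lie in a field generated by $(e-h)+(|Y|-1)$ elements. Comparing transcendence degrees gives Eq.~\eqref{eq:generic}.

Number the rows and columns in pivot order. The $j$th pivot column is $\bfB\mb u_j$, where $\mb u_j$ is supported in $\{1,\dots,j\}$, has $j$th entry $1$, and is annihilated by the first $j-1$ rows. Let $V$ be the null space of the first $n/2$ rows, so that $\mb u_j\in V$ for $j>n/2$. Call a vector in $V$ \emph{light} if it has fewer than $n/8$ nonzeros. By Eqs.~\eqref{eq:expand} and~\eqref{eq:generic}, any other vector in $V$ has more than $3n/8$ nonzeros. Hence a sum of two light vectors is light, and the light vectors form a subspace. A generic member of this subspace is supported on the union of all their supports, so that union has fewer than $n/8$ elements.

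Since $j$ lies in the support of $\mb u_j$, more than $n/8$ of the vectors $\mb u_j$ with $n/2<j\le3n/4$ are not light. For each of these, Eqs.~\eqref{eq:expand} and~\eqref{eq:generic} show that $\bfB\mb u_j$ has more than $7n/8-3n/4=n/8$ nonzeros.
\end{proof}

\subsection{Hemiplex substitution}

Given $\bfA=\bfH\bfH^*$, the procedure of \cite{EdelmanHoly} seeks a pure-hemi $\bfy$ with $\bfH\bfy=\bfb$ such that $\bfH^*\bfx=\bfy$ has a \emph{real} solution. That paper closes by asking how the choices in forward-substitution could be made for more general factors. The next result shows that, apart from rescaled $LDL^T$ factors, they cannot be made without looking ahead in $\bfb$.

\begin{proposition}
Let $\bfA=\bfH\bfH^*$ be nonsingular, with $\bfH$ lower triangular and pure-hemi. Suppose that for all $\bfb$ such a vector $\bfy$ can be chosen with each $y_i$ independent of $b_{i+1},\dots,b_K$. Then every $\bfA_j$ is nonsingular, and each column of $\bfH$ is a pure-hemi multiple of the corresponding column of the real unit triangular factor in $\bfA=\bfL\bfD\bfL^T$.
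\end{proposition}
\begin{proof}
Write $\bfH=\mb U\mu+\mb V\nu$, so that $2\bfA=\mb U\mb V^T+\mb V\mb U^T$. For real $\bfx$ we have $\bfH(\bfH^*\bfx)=\bfA\bfx$, which forces $\bfy=\bfH^*\bfA^{-1}\bfb$. The hypothesis then says that $\mb X=\bfA^{-1}\mb U$ and $\mb Y=\bfA^{-1}\mb V$ are upper triangular. In the identity $2\bfI=\mb U\mb Y^T+\mb V\mb X^T$ every factor is lower triangular, so we may pass to leading blocks. Using $\mb U_j=\bfA_j\mb X_j$ and $\mb V_j=\bfA_j\mb Y_j$, we obtain
\[
2\bfI=\bfA_j(\mb X_j\mb Y_j^T+\mb Y_j\mb X_j^T).
\]
Thus $\bfA_j$ is nonsingular. The $j$th columns of $\mb X$ and $\mb Y$ are supported in $\{1,\dots,j\}$ and are annihilated by the first $j-1$ rows of $\bfA$. They are therefore multiples of $\bfL^{-T}\mb e_j$. Multiplying by $\bfA$ gives multiples of $\bfL\mb e_j$.
\end{proof}

Eqs.~\eqref{eq:sweeps} are not subject to this restriction, because they do not require $\bfx$ to be real. Its extra digits are carried through backward-substitution and dropped only at the end.

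\section{Discussion}

In exact arithmetic, the basic operations of sparse Cholesky factorization do not depend on positive-definiteness, or even on nonsingularity. Factorization, substitution, selected inversion, and updating all extend to arbitrary real symmetric matrices, on the same pattern and at constant overhead, with the pseudoinverse in place of the inverse. Two facts are responsible. The resolvent of a real symmetric matrix has only simple poles, and truncation errors in a formal series do not accumulate. Symmetry is essential to the first: for a nilpotent Jordan block the pole has order $K$.

The results have three limitations. First, the null space is delivered through its orthogonal projector and not as a basis. Second, Theorem~\ref{thm:separation} concerns explicit triangular factors of matrices with large nullity. It says nothing about implicit representations, or about nonsingular matrices. Third, and most important, the algorithms test coefficients for exact equality with zero. A small nonzero pivot is handled just as in unpivoted $LDL^T$ factorization, so storing the digits in floating point does not give a stable method. The natural applications are those with exact data, such as ranks and signatures of integer matrices or eigenvalue multiplicities of graphs.

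One open question is whether rank over a fixed finite field can be computed deterministically in $O(F)$ operations for every pattern. Over the reals, the shift $\eps\bfI$ works because no nonzero vector is orthogonal to itself. For finite fields, the substitute given below is a random choice.

\appendix
\section{Other fields and integer matrices}
\label{sec:fields}

\begin{theorem}
Let $\bfA$ be symmetric over a field $\mathbb F$. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from a finite set $\Sigma\subseteq\mathbb F$, and run Eq.~\eqref{eq:factor} with $r=2$ and with $\eps\bfI$ replaced by $\eps\boldsymbol\Theta$, where $\boldsymbol\Theta=\diag(\theta_i)$. With probability at least $1-K(K+1)/(2|\Sigma|)$, this produces in $O(F)$ field operations a three-digit matrix $\bfC$ on $\pat$ such that $\bfC\bfD^{-1}\bfC^T$ is a simple perturbation of $\bfA$. In that event Theorem~\ref{thm:factor}(i) holds, and Theorem~\ref{thm:solve}(i) holds for every $\bfb$.
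\end{theorem}
\begin{proof}
Expanding in principal minors,
\[
\det(\bfA_j+\eps\boldsymbol\Theta_j)=\sum_{I\subseteq\{1,\dots,j\}}\eps^{\,j-|I|}\det\bfA_{I,I}\prod_{i\le j,\ i\notin I}\theta_i .
\]
Terms with $|I|>j-z_j$ vanish. If $I$ indexes a basis of the rows of $\bfA_j$, then by symmetry it also indexes a basis of the columns, and so $\det\bfA_{I,I}\ne0$. The coefficient of $\eps^{z_j}$ is therefore a nonzero polynomial of degree $z_j\le j$ in the $\theta_i$. By the Schwartz--Zippel lemma \cite{Schwartz}, it vanishes with probability at most $j/|\Sigma|$. If none of these coefficients vanishes, Lemma~\ref{lem:pole} shows that every symmetric $\bfA+\eps\boldsymbol\Theta+\Ord(\eps^2)$ is a simple perturbation. This takes the place of Lemma~\ref{lem:shift} in the proof of Theorem~\ref{thm:factor}. The proof of Theorem~\ref{thm:solve}(i) is valid over any field.
\end{proof}

A small finite field can be handled by passing to an extension of degree $O(\log K)$. For integer matrices we may keep the shift $\eps\bfI$ and work modulo primes.

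\begin{corollary}
Let $\bfA$ be symmetric, and let $\bfA$ and $\bfb$ have integer entries of magnitude at most $2^\beta$, with $\beta\ge1$. Up to factors polylogarithmic in $K\beta$, a randomized algorithm with success probability at least $0.99$ finds the rank of $\bfA$ in $O(F+N\beta)$ bit operations, and the inertia and the exact rational vector $\bfA^+\bfb$ in $O(FK\beta)$.
\end{corollary}
\begin{proof}
Eqs.~\eqref{eq:factor} and~\eqref{eq:sweeps} divide only by the leading coefficients $\delta_j/\delta_{j-1}$ of the pivots. If a prime $p$ divides none of the $\delta_j$, the computation modulo $p$ is therefore the reduction of the computation over $\mathbb Q$, with the same orders of pivots. Each $\delta_j$ is a nonzero integer of magnitude at most $H=(K2^\beta)^K$, so at most $K\log_2H$ primes fail. One successful prime gives the rank.

Write the characteristic polynomial of $\bfA$ as $\lambda^{z_K}q(\lambda)$, with $q(\lambda)=q(0)+\lambda q_1(\lambda)$ and $q(0)=\pm\delta_K$. Then $\bfPi=q(\bfA)/q(0)$ and $\bfA^+=-(\bfI-\bfPi)q_1(\bfA)/q(0)$. Hence $\delta_K^2\bfA^+\bfb$ is an integer vector. Its norm is at most $H^2\|\bfb\|_2$, because $\|\delta_K\bfA^+\|_2\le H$. So $m=O(\log H)$ successful primes determine this vector and all the $\delta_j$ by Chinese remaindering, and the signs of the $\delta_j$ give the inertia. Choose $m$ distinct primes at random from the first $\lceil100\,mK\log_2H\rceil$ primes, or from any set of primes at least that large with $O(\log(K\beta))$ bits each. All of them succeed with probability at least $0.99$. Sampling by primality tests, together with fast reduction and Chinese remaindering, gives the stated costs.
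\end{proof}

\end{document}
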